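\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\bx}{\bm{x}}
\newcommand{\br}{\bm{r}}
\newcommand{\be}{\bm{e}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bphi}{\bm{\varphi}}
\newcommand{\At}{\bm{A}_{\bm{\theta}}}
\newcommand{\son}{\sigma_{\mathrm{on}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A Logarithm Law for Gaussian Process-Based Learning Control
with Smooth Kernels and Periodic References}
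\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussian process model that compensates an unknown nonlinearity is often
retrained on data from the loop it controls. These data are noisy, depend on
the nonlinearity, and collapse onto the reference as tracking improves. We
determine the resulting tracking error to first order. We consider a
controllable single-input linear system with a matched nonlinearity, and a
periodic reference tracing a regular simple closed curve. The nonlinearity is
drawn from a smooth Gaussian process prior that is cut off outside a bounded
region. Squared exponential kernels and Mat\'ern kernels with $\nu>2d+2$ in
dimension $d$ are admitted. In each period, one sample with Gaussian noise is
taken at a uniformly random time. For every fixed stabilizing gain, and
without resets or exploration, we prove that the tracking error almost surely
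equals an explicit average of filtered measurement noise up to $o(t^{-1/2})$.
The error therefore vanishes at the parametric rate, and it obeys a central
limit theorem and a law of the iterated logarithm. Its accumulated square is
asymptotic to an explicit multiple of $\log t$, which depends on neither the
kernel nor the nonlinearity. Moreover, the model learns the full gradient of
the nonlinearity along the reference.
\end{abstract}

\begin{IEEEkeywords}
Gaussian processes, data-driven control, self-tuning regulators, closed-loop
identification.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{W}{hen} a part of the dynamics of a system is unknown, it can be
estimated from measurements and cancelled by the controller. Gaussian process
(GP) regression \cite{RW} is a common choice for the estimate, since it needs
no parametric structure and comes with prediction error bounds
\cite{Srinivas,LUH19}. The simplest way to obtain training data is to run the
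controller, record measurements, and retrain. It is natural to ask whether
this loop drives the tracking error to zero, and how much accuracy a given
number of measurements buys.

Without measurement noise, asymptotic tracking is achieved by event-triggered
GP updates \cite{UH} and by kernel-based adaptive laws \cite{BTS}. For noisy
data, Lederer, Umlauft and Hirche \cite{LUH} propose an episodic scheme for
reaching a prescribed accuracy $\bar e$. Their analysis asks for feedback
gains that grow as $\bar e\to0$, and their sufficient sampling time
corresponds to the order of $\bar e^{-3}$ samples per episode. In model-based
reinforcement learning, regret bounds are known for controllers that explore
by optimism or posterior sampling \cite{Curi,Kakade,Flynn}. They are expressed
through the maximal information gain of $n$ samples. Its known bounds are of
order $(\log n)^{d+1}$ for squared exponential (SE) kernels and, up to
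logarithms, $n^{d/(2\nu+d)}$ for Mat\'ern kernels \cite{Srinivas,Vakili}. All
these guarantees for noisy data are upper bounds obtained from pointwise
prediction errors.

Much more is known when the uncertainty has finitely many parameters. For the
self-tuning regulator \cite{AW}, the theory of stochastic regression \cite{LW}
leads to logarithm laws: the accumulated squared error caused by learning is
almost surely asymptotic to an explicit multiple of $\log t$ \cite{Guo,Liu}.
The constant grows with the number of parameters, so these laws do not carry
over to a GP. Nonparametric adaptive tracking has been analyzed with kernel
smoothers and exciting noise \cite{PO}. To the best of our knowledge, no
logarithm law has been established for a nonparametric controller that learns
from its own data.

\subsection{Contribution and Structure}

We prove such a law for the system class and the control law of \cite{LUH},
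with a periodic reference and a smooth prior of bounded support, as specified
in Assumptions~\ref{as:sys}--\ref{as:prior}. The gain is fixed and merely
stabilizes the linear part. One measurement with noise $\epsilon_i$ is taken
at a random phase $s_i$ of each period, and the ordinary GP mean of all data
is used for compensation. With the period as the unit of time, our main result
states that almost surely
\begin{equation}\label{eq:intro}
\be(n+s)=-\frac1n\sum_{i=1}^n\epsilon_i\,\bm G(s-s_i)+o(n^{-1/2})
\end{equation}
uniformly in $s\in[0,1]$, where $\bm G$ is the periodic impulse response of
the nominal loop. Neither the kernel nor the nonlinearity appears in the
leading term. We deduce the limit distribution of the error, its exact almost
sure envelope, and the logarithm law. In particular, $\OO(\bar e^{-2})$
samples in total suffice to keep the error below $\bar e$ at all later times
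with any prescribed probability below one. These results are asymptotic. They
do not provide a computable bound for the transient.

Two known phenomena lie behind \eqref{eq:intro}. For exogenous data,
nonparametric estimators can estimate integrals at the parametric rate
\cite{BR}. In scalar stochastic approximation, the fluctuations of the
iterates suffice to estimate a slope, as shown by Lai and Robbins \cite{LR}.
The difficulty in our setting is that a whole field of slopes transversal to
the reference is unknown, that errors in these slopes can destabilize the
loop, and that the training inputs depend on the nonlinearity itself. Our main
tool is a comparison with a GP trained exactly on the reference. It bounds the
effect of the closed loop on the learning error by a sublinear power of the
accumulated tracking error.

Section~\ref{sec:prob} states the problem, and Section~\ref{sec:coarse}
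derives coarse bounds. We analyze the GP trained on the reference in
Section~\ref{sec:ideal} and compare it with the closed-loop GP in
Section~\ref{sec:closed}. Section~\ref{sec:track} contains the tracking
results, and Section~\ref{sec:concl} concludes the article.

\subsection{Notation}

Vectors and matrices are bold, and $\|\cdot\|$ is the Euclidean norm. For
functions on $[0,1]$, we write $(\phi,\psi)$ and $|\psi|_0$ for the inner
product and norm of $L^2$, and $|\psi|_\infty$ for the supremum norm. A
$1$-periodic function with Fourier coefficients $\hat\psi_l$ has the Sobolev
norms $|\psi|_\varsigma^2=\sum_l(1+l^2)^\varsigma|\hat\psi_l|^2$, and $H^1$ is
the space with norm $|\cdot|_1$. For functions and signed measures we set
$|\psi|_*=\sup_{s\le1}|\int_{[0,s]}\psi|$, so that $|\psi|_*\le|\psi|_0$. The
positive deterministic constants $c,C$ depend only on the problem data and may
change between occurrences. Constants in $\OO(\cdot)$ may be random. Sums
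without limits run over $i=1,\dots,n$.

\section{Preliminaries and Problem Setting}\label{sec:prob}

We recall GP regression in Section~\ref{sub:gp} and describe the learning
controller in Section~\ref{sub:prob}. The probabilistic inequalities used
later are collected in Section~\ref{sub:tools}.

\subsection{Gaussian Process Regression}\label{sub:gp}

Let $k$ be a kernel on $\RR^d$ with reproducing kernel Hilbert space (RKHS)
$\HH$. For data $(\bx^{(i)},y^{(i)})_{i\le n}$ and noise variance $\son^2>0$,
GP regression returns
\begin{equation}\label{eq:gp}
\mu_n(\bx)=\bm k_n^T(\bx)(\bm K_n+\son^2\bm I)^{-1}\bm y,\qquad
\sigma_n^2(\bx)=k(\bx,\bx)-\bm k_n^T(\bx)(\bm K_n+\son^2\bm I)^{-1}\bm k_n(\bx),
\end{equation}
where $\bm K_n$ and $\bm k_n(\bx)$ have the entries $k(\bx^{(i)},\bx^{(j)})$
and $k(\bx,\bx^{(i)})$, and $\mu_0=0$. For $\son=1$, the mean satisfies the
normal equations
\begin{equation}\label{eq:normal}
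\langle\mu_n,h\rangle_\HH=\sum\big(y^{(i)}-\mu_n(\bx^{(i)})\big)h(\bx^{(i)}),
\qquad h\in\HH .
\end{equation}
The Cholesky factorization of $\bm K_n+\bm I$ gives
$\det(\bm K_n+\bm I)=\prod_{i\le n}(1+\sigma_{i-1}^2(\bx^{(i)}))$ and
\cite{ZK}
\begin{equation}\label{eq:identity}
\min_{h\in\HH}\Big\{\|h\|_\HH^2+\sum\big(y^{(i)}-h(\bx^{(i)})\big)^2\Big\}
=\bm y^T(\bm K_n+\bm I)^{-1}\bm y
=\sum\frac{(y^{(i)}-\mu_{i-1}(\bx^{(i)}))^2}{1+\sigma_{i-1}^2(\bx^{(i)})}.
\end{equation}
These identities are algebraic and hold however the data were generated.

\subsection{Problem Formulation}\label{sub:prob}

As in \cite{LUH}, we consider a system and a reference of the form
\[
\dot\bx=\bm A\bx+\bb\,(u+f(\bx)),\qquad \dot\br=\bm A\br+\bb\,u_{\mathrm{ref}},
\]
with known $\bm A\in\RR^{d\times d}$ and $\bb\in\RR^d$, an unknown scalar
function $f$, and an arbitrary deterministic initial state. The tracking error
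is $\be=\bx-\br$. The gain $\bm\theta$ is chosen once.

\begin{assumption}\label{as:sys}
The pair $(\bm A,\bb)$ is controllable, and $\At=\bm A-\bb\bm\theta^T$ is
Hurwitz.
\end{assumption}

\begin{assumption}\label{as:ref}
The reference $\br$ is twice continuously differentiable and $1$-periodic. It
is injective on $[0,1)$, and $\dot\br$ never vanishes.
\end{assumption}

\begin{assumption}\label{as:prior}
The function $f$ is a sample of a zero mean GP with kernel
$k(\bx,\bx')=\chi(\bx)k_0(\bx-\bx')\chi(\bx')$. The cutoff $\chi$ is smooth,
has compact support, and equals one on the reference. For some $\nu>2d+2$, the
spectral density of $k_0$ satisfies
$c\exp(-C\|\bm\omega\|^2)\le\hat k_0(\bm\omega)\le C(1+\|\bm\omega\|)^{-2\nu-d}$.
\end{assumption}

No relation between the gain and the Lipschitz constant of $f$ is required,
and other periods are covered by rescaling time. Assumption~\ref{as:prior}
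admits SE kernels and Mat\'ern kernels with smoothness above $2d+2$. The
cutoff describes a bounded operating region of arbitrary size. The case
$\chi\equiv1$ is discussed in Remark~\ref{rem:stat}.

The $n$-th episode is the period $[n-1,n)$. We write $\bx_n(s)=\bx(n-1+s)$ and
$\be_n=\bx_n-\br$ for $s\in[0,1]$. The state is never reset. In episode $n$ we
apply
\begin{equation}\label{eq:ctrl}
u=-\bm\theta^T\be+u_{\mathrm{ref}}-\mu_{n-1}(\bx)
\end{equation}
and record the single sample
\begin{equation}\label{eq:data}
\bx^{(n)}=\bx_n(s_n),\qquad y^{(n)}=f(\bx^{(n)})+\epsilon_n .
\end{equation}
The phases $s_n$ are uniform on $[0,1]$, the noises are
$\mathcal N(0,\son^2)$, and all phases, noises and $f$ are independent. With
the model error $w_n=\mu_n-f$, the closed loop is
\begin{equation}\label{eq:err}
\dot\be_n=\At\be_n-\bb\,(w_{n-1}\circ\bx_n).
\end{equation}
The curve $\bx_n$ is measurable with respect to
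$\mathcal F_{n-1}=\sigma(f,s_i,\epsilon_i:i<n)$. Since it depends on $f$
directly, $\mu_n$ need not be the conditional mean of $f$ given the data. We
never use a Bayesian interpretation of \eqref{eq:gp} for these data.

Let $\bm G$ be the $1$-periodic extension of
$\exp(\At s)(\bm I-\exp(\At))^{-1}\bb$, $s\in[0,1)$. The periodic solution of
$\dot{\bm y}=\At\bm y+\bb\psi$ is the periodic convolution
$\GG\psi=\bm G*\psi$. The Fourier coefficients of $\bm G$ are
$(2\pi\mathrm il\bm I-\At)^{-1}\bb$, so
$|\GG\psi|_{\varsigma+1}\le C|\psi|_\varsigma$. We define
\begin{equation}\label{eq:xi}
\bxi_n(s)=-\frac1n\sum\epsilon_i\,\bm G(s-s_i),\qquad
\bm\Sigma=\int_0^1\bm G(s)\bm G^T(s)\,\mathrm ds,
\end{equation}
and $\bxi_0=\bm0$. Controllability makes $\bm\Sigma$ positive definite. If
$\bar\epsilon_n$ denotes the signed measure with masses $\epsilon_i/n$ at the
points $s_i$, $i\le n$, then $\bxi_n=-\GG\bar\epsilon_n$ and
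$|\bxi_n|_\infty\le C|\bar\epsilon_n|_*$.

Our goal is to show that $\be_{n+1}$ and $\bxi_n$ agree to first order.
Dividing $f$, $\mu_n$ and $\epsilon_n$ by $\son$ and multiplying $\bb$ by
$\son$ leaves \eqref{eq:err} unchanged. We therefore set $\son=1$, except
where it is displayed. The analysis has three parts.

\subsubsection{Learning Error for Data on the Reference}
Let $\mu_n^\circ$ be the GP mean for the fictitious data
$\br^{(i)}=\br(s_i)$, $y_\circ^{(i)}=f(\br^{(i)})+\epsilon_i$, with the same
phases and noises as in \eqref{eq:data}. We call it the ideal model and write
\[
g_n=\mu_n^\circ-f,\qquad \gamma_n=g_n\circ\br,\qquad
\Gamma_n=\sum_{i=0}^{n-1}\gamma_i .
\]
The two designs induce the norms
$\|h\|_n^2=\|h\|_\HH^2+\sum h(\bx^{(i)})^2$ and
$\|h\|_{n,\circ}^2=\|h\|_\HH^2+\sum h(\br^{(i)})^2$. The first task is to show
that $\gamma_n$ is close to $\bar\epsilon_n$ in the weak norm $|\cdot|_*$.

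\subsubsection{Learning Error for Closed-Loop Data}
The second task is to bound the additional compensation error
$z_n=w_n\circ\bx_{n+1}-\gamma_n$. The relevant quantities are
\[
E_n=|\be_n|_\infty,\qquad S_n=\log(n+2)+\sum E_i^2,\qquad
\bar z_n=\frac1n\sum_{i=0}^{n-1}z_i,\qquad \Lambda_n=1+n|\bar z_n|_0^2 .
\]
We cannot afford to lose factors of $\log n$, but small powers of $S_n$ are
harmless.

\begin{definition}
We write $X_n\lesssim Y_n$ if, almost surely, $X_n=\OO(S_n^\eta Y_n)$ as
$n\to\infty$ for every $\eta>0$. When the two sides involve test functions or
parameters, the bound is uniform in them.
\end{definition}

\subsubsection{Tracking Error}
The third task is to pass from accumulated errors to the error at every large
time. This requires showing that the model learns the gradient of $f$.

\subsection{Probabilistic Inequalities}\label{sub:tools}

We use the following known facts.

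(T1) Almost surely, every function $\psi$ with total variation $V(\psi)$
satisfies
$|\sum\psi(s_i)-n\int_0^1\psi|\le\OO(\sqrt{n\log\log n})\,V(\psi)$. This
combines Koksma's inequality \cite{KN} with Chung's law \cite{Chung}. Applied
to $\psi^2$, it gives
\begin{equation}\label{eq:samp}
\Big|\sum\psi(s_i)^2-n|\psi|_0^2\Big|
\le\frac n2|\psi|_0^2+\OO(\log\log n)|\psi|_1^2 .
\end{equation}

(T2) If $X_i$ are martingale differences in a Hilbert space whose conditional
second moments are at most predictable numbers $t_i$, then almost surely
$\|\sum X_i\|=\OO((1+\sum t_i)^{1/2+\eta})$ for every $\eta>0$. This follows
from martingale convergence and Kronecker's lemma.

(T3) Let $\Phi_i$ be bounded linear functionals on a separable Hilbert space,
measurable with respect to $\mathcal F_{i-1}$ and $s_i$. With probability at
least $1-\delta$, all $n$ and all vectors $\kappa$ satisfy
\cite[Ch.~3]{AY}
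\[
\Big(\sum\epsilon_i\Phi_i\kappa\Big)^2\le
\Big(\log\det\big(I+\sum\Phi_i^*\Phi_i\big)+2\log\tfrac1\delta\Big)
\Big(\|\kappa\|^2+\sum(\Phi_i\kappa)^2\Big).
\]

(T4) Let $\bm0\preceq\bm Y_i\preceq\bm I$ be adapted $D\times D$ matrices.
With probability at least $1-\delta$, all $n$ satisfy
$\frac12\sum\EE[\bm Y_i|\mathcal F_{i-1}]\preceq\sum\bm Y_i+\log(D/\delta)\bm I$.
This is Ville's inequality for the trace exponential supermartingale of
\cite[Sec.~2]{Tropp}, using $\exp(-\bm Y_i)\preceq\bm I-\bm Y_i/2$.

(T5) Let $X_1,\dots,X_m$ be the partial sums of independent centered Gaussian
vectors. For a measurable seminorm,
$\mathbb P(\max_j\|X_j\|^2>t\,\EE\|X_m\|^2)\le8\exp(-t/8)$, by L\'evy's
inequality and the Gaussian tail bound \cite[Chs.~2--3]{LT}.

Throughout, $N$ is the power of two with $N/2<n\le N$. By the Borel--Cantelli
lemma, a family of events of probability at most $C(\log N)^{-3}$, indexed by
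$N$ and by a second power of two not exceeding $N$, has almost surely only
finitely many occurrences. We use (T3)--(T5) at this confidence level, which
costs only factors of $\log\log n$.

\section{Coarse Error Bounds}\label{sec:coarse}

In this section we quantify the smoothness of the prior and derive a
polynomial bound for $S_n$. This bound is far from sharp, but it allows us to
discard higher order terms later.

\subsection{Complexity of the Prior}

Since $\nu>2d+2$, we can fix $q>d/2+2$ such that
\[
0<a=\frac{d}{2\nu+d-2q}<\frac14 .
\]
Let $\WW$ consist of the functions in the Sobolev space $H^q(\RR^d)$ that
vanish outside the support of $\chi$. Its norm dominates the $C^2$ norm.

\begin{lemma}\label{lem:compl}
The space $\HH$ has an orthonormal basis $(h_j)$ that is orthogonal in $\WW$
and satisfies $\|h_j\|_\WW^2\le Cj^{-1/a}$. Moreover, the following holds for
$t\ge1$.
\begin{enumerate}
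\item If $B$ is a positive semidefinite operator on $\HH$ with
$\langle Bh,h\rangle_\HH\le t\|h\|_\WW^2$, then $\log\det(I+B)\le Ct^a$.
\item Let $g$ be a zero mean GP whose RKHS is $\HH$ with a norm
$\|\cdot\|_g\ge\|\cdot\|_\HH$. Then there is $p\in\HH$, depending measurably
on $g$, with $\EE[\|p\|_g^2+t\|g-p\|_\WW^2]\le Ct^a$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The upper bound on $\hat k_0$ embeds $\HH$ into the functions of
$H^{\nu+d/2}(\RR^d)$ with fixed compact support. Truncating Fourier series on
a large cube shows that the embedding into $\WW$ has singular values at most
$Cj^{-(\nu+d/2-q)/d}$. Its singular vectors form the basis. Hadamard's
inequality gives $\log\det(I+B)\le\sum_j\log(1+Ctj^{-1/a})\le Ct^a$. By the
min-max principle, the same singular value bound holds for $\|\cdot\|_g$.
Expand $g$ in the corresponding basis, with independent standard normal
coefficients, and let $p$ consist of the first $\lceil t^a\rceil$ terms.
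\end{IEEEproof}

In particular, $\|h\|_\WW\le C\|h\|_\HH$ and $\EE\|f\|_\WW^2<\infty$.

\subsection{A Polynomial Bound for the Accumulated Error}

The linear part of the system responds only to the weak norm of its input.

\begin{lemma}\label{lem:lin}
There is $\lambda\in(0,1)$ with the following property. Suppose that, for
$j\ge j_0$, the function $\bm y$ solves $\dot{\bm y}=\At\bm y-\bb\rho_j$ on
$[j,j+1)$, where $\rho_j$ is a function or a signed measure. Suppose also that
it jumps by at most $\iota_j$ at time $j$, the initial value counting as the
first jump. Then
\begin{equation}\label{eq:voc}
\sup_{n\le t<n+1}\|\bm y(t)\|\le C\sum_{j=j_0}^n\lambda^{n-j}(|\rho_j|_*+\iota_j).
\end{equation}
Moreover, $E_n\le C$ and
\begin{equation}\label{eq:S}
\sum E_i^2\le C+C\sum|w_{i-1}\circ\bx_i|_*^2 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Integration by parts bounds the response to $\rho_j$ within its period by
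$C|\rho_j|_*$. Exponential stability then gives \eqref{eq:voc}, and Young's
convolution inequality gives \eqref{eq:S}. Each $w_n$ vanishes outside the
support of $\chi$. Hence a quadratic Lyapunov function of $\At$ decreases
along $\be$ outside a fixed ball, so that $\be$ is bounded.
\end{IEEEproof}

Combining the two lemmas gives a bound of the usual information gain type.

\begin{proposition}\label{prop:coarse}
Almost surely, $S_n+\Lambda_n=\OO(n^{1/4})$.
\end{proposition}
\begin{IEEEproof}
Apply Lemma~\ref{lem:compl} to $f$ with $t=n$, insert the resulting $p$ into
the left side of \eqref{eq:identity}, and take expectations. Since
$\epsilon_i$ is independent of $\mathcal F_{i-1}$ and $s_i$, we obtain
\[
\EE\sum\frac{1+w_{i-1}(\bx^{(i)})^2}{1+\sigma_{i-1}^2(\bx^{(i)})}\le n+Cn^a .
\]
We have $1-1/(1+t)\le\log(1+t)$, and $\log\det(\bm K_n+\bm I)\le Cn^a$ by
Lemma~\ref{lem:compl}. The variances are bounded and $s_i$ is uniform, so
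$\EE\sum|w_{i-1}\circ\bx_i|_0^2\le Cn^a$. The same argument gives
$\EE\sum|\gamma_{i-1}|_0^2\le Cn^a$. By Markov's inequality along powers of
two, both sums are almost surely $\OO(n^{1/4})$. The claim follows from
\eqref{eq:S} and $\Lambda_n\le1+\sum|z_{i-1}|_0^2$.
\end{IEEEproof}

\section{Learning Error for Data on the Reference}\label{sec:ideal}

Given the phases, the ideal model is a true GP posterior mean. In this section
$\EE$ denotes the expectation conditional on all phases. In bounds on such
expectations, $\lesssim$ hides only arbitrarily small powers of $\log(n+2)$
and constants depending on the phases. Section~\ref{sub:linear} treats linear
functionals of the error, and Section~\ref{sub:area} treats a quadratic one.

\subsection{Linear Functionals of the Error}\label{sub:linear}

We first show that the kernel can resolve time intervals along the reference.

\begin{lemma}\label{lem:step}
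For all large $n$ and all $s\in[0,1]$, there is $p\in\HH$ with
$\|p\|_\HH\le n^{1/12}$ such that $\Delta=p\circ\br-1_{[0,s]}$ satisfies
$|\Delta|_0^2+\frac1n\sum\Delta(s_i)^2=\OO((\log n)^{-1/2})$, almost surely
and uniformly in $s$.
\end{lemma}
\begin{IEEEproof}
Let $\Omega$ be the set of points whose distance to $\br([0,s])$ is at most
one and at most their distance to $\br([s,1])$. Let $\varrho$ be a Schwartz
function with integral one and Fourier transform supported in the unit ball.
Set $p=\chi\cdot(1_\Omega*J^d\varrho(J\cdot))$. The lower bound on $\hat k_0$
gives $\|p\|_\HH\le C\exp(CJ^2)$, which is at most $n^{1/12}$ for
$J=c\sqrt{\log n}$. Let $\tau=\dist(s',\{0,s,1\})$. Since $\br$ is a
bi-Lipschitz embedding of the circle, $1_\Omega$ equals $1_{[0,s]}(s')$ on the
open ball of radius $c\tau$ around $\br(s')$. Hence
$|\Delta(s')|\le C/(1+J\tau)$. The square of this majorant has integral at
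most $C/J$ and bounded variation, so (T1) completes the proof.
\end{IEEEproof}

The residuals of the ideal model are
$\hat\epsilon_{i,n}=\epsilon_i-\gamma_n(s_i)$, and we set
$M_n(\psi)=\sum\hat\epsilon_{i,n}\psi(s_i)$.

\begin{lemma}\label{lem:ideal}
The ideal model has the following properties.
\begin{enumerate}
\item For every $\varsigma>1/2$,
\begin{equation}\label{eq:gam}
|\gamma_n|_{-\varsigma}\lesssim n^{-1/2},\qquad
|\gamma_n|_0\lesssim n^{-3/8},\qquad |\gamma_n|_1\lesssim n^{-3/16}.
\end{equation}
\item There is a decomposition $g_n=p_n+q_n$ with $p_n\in\HH$ and
\begin{equation}\label{eq:dec}
\|p_n\|_{n,\circ}^2+n|p_n\circ\br|_0^2+S_n\|q_n\|_\WW^2\lesssim S_n^a .
\end{equation}
\item For all $\psi\in H^1$, $h\in\HH$ and $1\le\Lambda\le n$,
\begin{equation}\label{eq:M}
M_n(\psi)^2\lesssim\sqrt\Lambda\,
\Big(\|h\|_\HH^2+n|\psi+h\circ\br|_0^2+\frac n\Lambda|\psi|_1^2\Big).
\end{equation}
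\item In the weak norm,
\begin{equation}\label{eq:weak}
|\bar\epsilon_n|_*\lesssim n^{-1/2},\qquad
|\gamma_n-\bar\epsilon_n|_*\lesssim n^{-1/2}(\log n)^{-1/4}.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The means $\mu_n^\circ$ form a Gaussian martingale, and $g_N$ is independent
of $\mu_0^\circ,\dots,\mu_N^\circ$. Thus (T5) applies to
$g_N,g_{N-1},\dots,g_{N/2}$. Let $\bm L\bm L^T$ be the Cholesky factorization
of the covariance of the first $N$ ideal targets $\bm y_\circ$, and let
$\bm\psi=(\psi(s_i))_{i\le N}$. Then
$M_n(\psi)=\sum(\bm L^{-1}\bm\psi)_i(\bm L^{-1}\bm y_\circ)_i$, where
$\bm L^{-1}\bm y_\circ$ is standard normal. Thus (T5) also applies to
$M_1,\dots,M_N$, and \eqref{eq:identity} gives
\begin{equation}\label{eq:varM}
\EE M_N(\psi)^2=\min_{h\in\HH}
\Big\{\|h\|_\HH^2+\sum_{i\le N}\big(\psi(s_i)+h(\br^{(i)})\big)^2\Big\}.
\end{equation}
It therefore suffices to prove mean square bounds for $g_{N/2}$ and $M_N$.

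1) The RKHS norm of $g_n$ is $\|\cdot\|_{n,\circ}$. By \eqref{eq:samp},
\begin{equation}\label{eq:cov}
\EE(\gamma_n,\psi)^2=\sup_{\|h\|_{n,\circ}\le1}(h\circ\br,\psi)^2
\lesssim\frac{|\psi|_0^2}{n+1}.
\end{equation}
Summation over the Fourier basis gives the first bound in \eqref{eq:gam}.
Moreover, $\EE|\gamma_n|_2^2\le C\EE\|f\|_\WW^2$, so $|\gamma_n|_2\lesssim1$.
Interpolation between the orders $-2/3$ and $2$ gives the other two bounds.

2) For each power of two $t\le N$, apply Lemma~\ref{lem:compl} and (T5) to the
norm with square $\inf_{p\in\HH}\{\|p\|_{N/2,\circ}^2+t\|g-p\|_\WW^2\}$. By
Proposition~\ref{prop:coarse} we may take $S_n\le t<2S_n$. Finally,
\eqref{eq:samp} gives
$\|p\|_{n,\circ}^2+n|p\circ\br|_0^2\lesssim\|p\|_{N/2,\circ}^2$.

3) We may take $\Lambda$ to be a power of two not exceeding $N$. Equip $H^1$
with the squared norm $(N/\Lambda)|\psi|_1^2$, and let $B$ represent the
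quadratic form \eqref{eq:varM}. Taking $h=0$ shows that its diagonal entries
in the Fourier basis are at most $C\Lambda/(1+l^2)$. Consider the norm with
square $\EE M_N(\psi)^2+(N/\Lambda)|\psi|_1^2$. The dual norm of $M_N$ has
mean square
\[
\tr\big(B(I+B)^{-1}\big)\le\log\det(I+B)
\le\sum_l\log\Big(1+\frac{C\Lambda}{1+l^2}\Big)\le C\sqrt\Lambda .
\]
Now (T5), \eqref{eq:varM} and \eqref{eq:samp} give \eqref{eq:M}.

4) Doob's inequality gives $\EE|N\bar\epsilon_N|_*^2\le4N$, and (T5) yields
the first bound. The process $s\mapsto M_N(1_{[0,s]})$ has variance
$\OO(N(\log N)^{-1/2})$ by \eqref{eq:varM} and Lemma~\ref{lem:step}. The
variance of an increment is at most the number of phases in the interval.
Hence its covering numbers at radius $\tau$ are at most $C(1+N/\tau^2)$.
Dudley's entropy bound \cite[Ch.~11]{LT} and (T5) give
$\sup_s|M_n(1_{[0,s]})|\lesssim\sqrt n(\log n)^{-1/4}$. By (T1) and
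\eqref{eq:gam}, replacing $\sum\gamma_n(s_i)1_{[0,s]}(s_i)$ by
$n\int_0^s\gamma_n$ causes an error $\lesssim n^{5/16}$, which proves the
second bound.
\end{IEEEproof}

\subsection{Correlation with Earlier Tracking Errors}\label{sub:area}

Earlier model errors displace the training inputs, and they are correlated
with the current model error. The next lemma shows that the accumulated effect
is small. It relies on a cancellation, since neither factor is regular enough
for a direct estimate.

\begin{lemma}\label{lem:area}
For all $1$-periodic, continuously differentiable $\bphi$ with values in
$\RR^d$, we have $|(\gamma_n,\bphi^T\GG\Gamma_n)|\lesssim\|\bphi\|_{C^1}$.
\end{lemma}
\begin{IEEEproof}
We first bound the mean. For $i<n$, the difference $\gamma_i-\gamma_n$ is
independent of $\gamma_n$. The mean is therefore
$n\EE(\gamma_n,\bphi^T\GG\gamma_n)$. Let $y$ be the periodic solution of
$\dot y+y=\gamma_n$, so that $|y|_0\le C|\gamma_n|_{-1}$. Comparing Fourier
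coefficients gives $|\GG\gamma_n-\bb y|_1\le C|\gamma_n|_{-1}$, and
integration by parts gives
\[
(\gamma_n,\bphi^T\bb\,y)=\int_0^1\big(\bphi-\tfrac12\dot\bphi\big)^T\bb\,y^2\,\mathrm ds .
\]
Hence the mean is at most
$Cn\|\bphi\|_{C^1}\EE|\gamma_n|_{-1}^2\lesssim\|\bphi\|_{C^1}$ in absolute
value.

To bound the deviation from the mean, split $\GG=\GG_{\le}+\GG_{>}$ at the
frequency $J=\lceil\log^4n\rceil$. For $\varsigma\in(1/2,1)$, multiplication
by a $C^1$ function is bounded in $|\cdot|_\varsigma$, so
\[
|(\gamma_n,\bphi^T\GG_{\le}\Gamma_n)|\le
C\|\bphi\|_{C^1}J^{2\varsigma-1}|\gamma_n|_{-\varsigma}|\Gamma_n|_{-\varsigma}.
\]
By \eqref{eq:gam} and \eqref{eq:cov}, the product of the last two norms is
$\lesssim1$, almost surely and in expectation. Since $\varsigma$ can be
arbitrarily close to $1/2$, this part and its mean are
$\lesssim\|\bphi\|_{C^1}$.

For the remaining part, let $X,Y$ be centered and jointly Gaussian with
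covariance operators $C_X,C_Y$. Writing both as linear images of one standard
normal sequence shows that the variance of $(X,TY)$ is at most
$2\|C_X\|\|C_Y\|\|T\|_{\mathrm{HS}}^2$. For $X=\gamma_n$ and $Y=\Gamma_n$,
\eqref{eq:cov} gives $\|C_X\|\|C_Y\|\lesssim1$. Also
$\|\GG_>\|_{\mathrm{HS}}^2\le C/J$. Hence every Fourier coefficient of
$\bm F_n=\gamma_n\GG_>\Gamma_n$ has variance $\lesssim1/J$, and
$\EE|\bm F_n-\EE\bm F_n|_{-1}^2\lesssim(\log n)^{-4}$. The norm of a Gaussian
chaos of order two exceeds $t$ times its root mean square with probability at
most $C\exp(-ct)$ \cite[Sec.~3.2]{LT}. By the Borel--Cantelli lemma,
$|\bm F_n-\EE\bm F_n|_{-1}\le1$ for all large $n$. Pairing with $\bphi$
completes the proof.
\end{IEEEproof}

\section{Learning Error for Closed-Loop Data}\label{sec:closed}

We now compare $\mu_n$ with the ideal model. Section~\ref{sub:design}
estimates the effect of the displaced training inputs on an arbitrary test
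function. Section~\ref{sub:self} applies this estimate to the difference of
the two models.

\subsection{Effect of the Displaced Training Inputs}\label{sub:design}

For $h\in\WW$, define
\[
\delta_ih=h\circ\bx_i-h\circ\br,\qquad \bar\delta_nh=\frac1n\sum\delta_ih,\qquad
W_n(h)=\sum|\delta_ih-\bar\delta_nh|_0^2 .
\]
The form $W_n$ measures how much $h$ varies between episodes at equal phases.
We have $|\delta_ih|_\infty\le CE_i\|h\|_\WW$. In particular, each of
$\|h\|_n^2$ and $\|h\|_{n,\circ}^2$ is at most $CS_n$ times the other. By
\eqref{eq:samp} and Proposition~\ref{prop:coarse},
$|h\circ\br|_0\lesssim n^{-3/8}\|h\|_n$. Interpolation with
$|h\circ\br|_2\le C\|h\|_\HH$ yields
\begin{equation}\label{eq:h1}
|h\circ\br|_1\lesssim n^{-3/16}\|h\|_n,\qquad h\in\HH .
\end{equation}
Applying (T2) to Hilbert--Schmidt bilinear forms on $H^1\times\WW$, and to
linear functionals on $\WW$, gives
\begin{equation}\label{eq:mart}
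\Big|\sum\varphi(s_i)\delta_ih(s_i)-n(\varphi,\bar\delta_nh)\Big|
\lesssim\sqrt{S_n}\,|\varphi|_1\|h\|_\WW,\qquad
\Big|\sum\epsilon_i\delta_ih(s_i)\Big|\lesssim\sqrt{S_n}\,\|h\|_\WW .
\end{equation}
The second bound is too weak for our purpose. The next lemma replaces $S_n$ by
a small power of it. Its proof separates the displacement common to all
episodes, which the data cannot distinguish from a change of $h$ on the
reference.

\begin{lemma}\label{lem:key}
For all $h\in\HH$,
\begin{align}
n|h\circ\br+\bar\delta_nh|_0^2+W_n(h)&\lesssim\log(2+\Lambda_n)\,\|h\|_n^2,
\label{eq:iso}\\
\Big(\sum\hat\epsilon_{i,n}\,\delta_ih(s_i)\Big)^2
&\lesssim\big(S_n^a+\sqrt{\Lambda_n}\big)\|h\|_n^2 .\label{eq:score}
\end{align}
\end{lemma}
\begin{IEEEproof}
\emph{Decomposition.} Set
\[
\bphi=\nabla h\circ\br,\qquad \psi=-\bphi^T\GG\bar z_n,\qquad
\phi=h\circ\br+\psi,\qquad \zeta_i=\delta_ih-\psi,\qquad
\bar\zeta=\frac1n\sum\zeta_i .
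\]
Then $h\circ\bx_i=\phi+\zeta_i$ and $n|\psi|_1^2\le C\Lambda_n\|h\|_\HH^2$.
With \eqref{eq:h1} and Proposition~\ref{prop:coarse}, this gives
$|\phi|_1\lesssim n^{-3/16}\|h\|_n$.

The sum $\sum\be_i$ solves the linear equation \eqref{eq:err} with input
$\Gamma_n+n\bar z_n$. Its values at $s=1$ and $s=0$ differ by the bounded
vector $\be(n)-\be(0)$. Hence
$|\sum\be_i+\GG(\Gamma_n+n\bar z_n)|_\infty\le C$, and Taylor's formula gives
\begin{equation}\label{eq:zeta}
|n\bar\zeta+\bphi^T\GG\Gamma_n|_\infty\le CS_n\|h\|_\HH .
\end{equation}
Since $|\Gamma_n|_{-1}\lesssim\sqrt n$, it follows that
$\sqrt n|\bar\zeta|_0\lesssim\|h\|_\HH$. Moreover, \eqref{eq:mart}, (T1)
applied to $\varphi\psi$, and Proposition~\ref{prop:coarse} give
\begin{equation}\label{eq:emp}
\Big|\sum\varphi(s_i)\zeta_i(s_i)-n(\varphi,\bar\zeta)\Big|
\lesssim n^{1/8}|\varphi|_1\|h\|_\HH,\qquad\varphi\in H^1 .
\end{equation}
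For $\varphi=\phi$ we obtain
$|\sum\phi(s_i)\zeta_i(s_i)|\lesssim(\sqrt n|\phi|_0+\|h\|_n)\|h\|_n$. Expand
$\sum(\phi(s_i)+\zeta_i(s_i))^2\le\|h\|_n^2$, use \eqref{eq:samp} for $\phi$,
and absorb the mixed term by Young's inequality. The result is
\begin{equation}\label{eq:split}
n|\phi|_0^2+\sum\zeta_i(s_i)^2\lesssim\|h\|_n^2 .
\end{equation}
As $h\circ\br+\bar\delta_nh=\phi+\bar\zeta$, this bounds the first term of
\eqref{eq:iso}.

\emph{An enlarged parameter space.} The function $\psi$ depends on the data up
to time $n$, so $\zeta_i$ is not predictable. We therefore treat $\psi$ as a
free parameter. For powers of two $\Lambda\le N$, equip $\HH\times H^1$ with
the squared norm $\|h'\|_\HH^2+(N/\Lambda)|\psi'|_1^2$. The functionals
$\Phi_i(s)(h',\psi')=\delta_ih'(s)-\psi'(s)$ are predictable and have norm at
most $C$. We use the space with $\Lambda_n\le\Lambda<2\Lambda_n$, in which
$(h,\psi)$ has norm at most $C\|h\|_\HH$.

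An orthonormal basis consists of the vectors $(h_j,0)$ and the normalized real
Fourier modes, indexed by $l\in\mathbb Z$. For these two kinds of basis
vectors $\kappa$,
\begin{equation}\label{eq:diag}
\sum\sup_s(\Phi_i(s)\kappa)^2\le CS_nj^{-1/a}
\qquad\text{and}\qquad
\sum\sup_s(\Phi_i(s)\kappa)^2\le\frac{C\Lambda}{1+l^2},
\end{equation}
respectively. By Hadamard's inequality, the log-determinant in (T3) for the
functionals $\Phi_i(s_i)$ is at most $C(S_n^a+\sqrt\Lambda)$. With
\eqref{eq:split}, we get
\begin{equation}\label{eq:noise}
\Big(\sum\epsilon_i\zeta_i(s_i)\Big)^2
\lesssim\big(S_n^a+\sqrt{\Lambda_n}\big)\|h\|_n^2 .
\end{equation}
Let $P_D$ project onto the basis vectors with $j\le D$ or $|l|\le D$. For
every $D$, apply (T4) with $\delta=D^{-2}(\log N)^{-3}$ to a fixed multiple of
$P_D\Phi_i(s_i)^*\Phi_i(s_i)P_D$. For $D=\lceil S_n+\Lambda\rceil$,
\eqref{eq:diag} and the Cauchy--Schwarz inequality give
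$\sum\sup_s(\Phi_i(s)(I-P_D)\kappa)^2\le C\|\kappa\|^2$ for all $\kappa$.
Consequently,
\[
W_n(h)\le\sum|\zeta_i|_0^2\le C\sum\zeta_i(s_i)^2+C\log(D\log N)\|h\|_\HH^2 .
\]
Together with \eqref{eq:split}, this proves \eqref{eq:iso}.

\emph{The residual sum.} We write
\[
\sum\hat\epsilon_{i,n}\delta_ih(s_i)
=\sum\epsilon_i\zeta_i(s_i)+M_n(\psi)-\sum\gamma_n(s_i)\zeta_i(s_i).
\]
The first term is bounded in \eqref{eq:noise}. By \eqref{eq:M} and
\eqref{eq:split}, $M_n(\psi)^2\lesssim\sqrt{\Lambda_n}\|h\|_n^2$. By
\eqref{eq:emp} and \eqref{eq:zeta}, the absolute value of the last term is
\[
\lesssim|(\gamma_n,\bphi^T\GG\Gamma_n)|
+\big(S_n|\gamma_n|_0+n^{1/8}|\gamma_n|_1\big)\|h\|_\HH .
\]
This is $\lesssim\|h\|_\HH$ by Lemma~\ref{lem:area}, \eqref{eq:gam} and
Proposition~\ref{prop:coarse}, which proves \eqref{eq:score}.
\end{IEEEproof}

\subsection{A Bound in Terms of the Tracking Error}\label{sub:self}

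Let $v_n=\mu_n-\mu_n^\circ$. For $n\ge1$, the additional compensation error
splits as
\begin{equation}\label{eq:ab}
z_n=\alpha_n+\beta_n,\qquad
\alpha_n=(\delta_{n+1}-\bar\delta_n)w_n,\qquad
\beta_n=v_n\circ\br+\bar\delta_nw_n .
\end{equation}
Here $\beta_n$ is the additional error of the current model averaged over the
past episodes. The term $\alpha_n$ arises because the next episode differs
from the past ones.

\begin{theorem}\label{th:self}
Under Assumptions~\ref{as:sys}--\ref{as:prior}, the learning controller
\eqref{eq:ctrl}, \eqref{eq:data} satisfies
\begin{equation}\label{eq:self}
\|v_n+p_n\|_n^2+\|w_n\|_\WW^2+W_n(w_n)+n|\beta_n|_0^2\lesssim S_n^a,\qquad
\sum|\alpha_i|_0^2\lesssim S_n^{2a}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Subtracting the normal equations \eqref{eq:normal} of the two models gives,
for $h\in\HH$,
\begin{equation}\label{eq:diff}
\langle v_n,h\rangle_\HH
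+\sum\big(v_n(\br^{(i)})+\delta_iw_n(s_i)\big)h(\bx^{(i)})
=\sum\hat\epsilon_{i,n}\,\delta_ih(s_i).
\end{equation}
Put $\tilde v_n=v_n+p_n$, so that $w_n=\tilde v_n+q_n$. Then \eqref{eq:diff}
becomes
\[
\langle\tilde v_n,h\rangle_n=\sum\hat\epsilon_{i,n}\delta_ih(s_i)
+\langle p_n,h\rangle_\HH
+\sum\big(p_n(\br^{(i)})-\delta_iq_n(s_i)\big)h(\bx^{(i)}).
\]
Taking $h=\tilde v_n$ and using \eqref{eq:score} and \eqref{eq:dec} yields
$\|\tilde v_n\|_n^2\lesssim S_n^a+\sqrt{\Lambda_n}$. Define the nondecreasing
sequences
\[
\Lambda_n^*=\max_{i\le n}\Lambda_i,\qquad
R_n=\big(S_n^a+\sqrt{\Lambda_n^*}\big)\log(2+\Lambda_n^*).
\]
We have
$\beta_n=(\tilde v_n\circ\br+\bar\delta_n\tilde v_n)+\bar\delta_nq_n-p_n\circ\br$
and $W_n(q_n)+n|\bar\delta_nq_n|_0^2\le CS_n\|q_n\|_\WW^2$. By \eqref{eq:iso}
and \eqref{eq:dec}, $W_n(\tilde v_n)$ and the first four terms in
\eqref{eq:self} are all $\lesssim R_n$.

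Next we bound $\alpha_i=T_i\tilde v_i+T_iq_i$, where
$T_i=\delta_{i+1}-\bar\delta_i$. Let
$\tau_i=E_{i+1}+\frac1i\sum_{j\le i}E_j$. Then
$|T_ih|_\infty\le C\tau_i\|h\|_\WW$ and $\tau_i\le C$. Hardy's inequality
gives $\sum\tau_i^2\le CS_n$. Hence
\[
\sum|T_iq_i|_0^2\lesssim\sum\tau_i^2S_i^{a-1}\le CS_n^a .
\]
For the other part we use the log-determinant argument of stochastic
regression \cite{LW}. Regard $W_i$ as an operator on $\HH$, and $T_i$ as an
operator from $\HH$ to $L^2$. The update formula for a sample variance reads
$W_{i+1}=W_i+\frac i{i+1}T_i^*T_i$. The numbers
$t_i=\tr(T_i(I+W_i)^{-1}T_i^*)$ are bounded by $C$ and satisfy
$\det(I+W_{i+1})\ge(1+t_i/2)\det(I+W_i)$. By Lemma~\ref{lem:compl},
$\sum t_i\le C\log\det(I+W_{n+1})\le CS_n^a$. Since
$|T_i\tilde v_i|_0^2\le t_i(\|\tilde v_i\|_\HH^2+W_i(\tilde v_i))$, we
conclude that $\sum|\alpha_i|_0^2\lesssim S_n^aR_n$.

It remains to bound $R_n$. The preceding estimates give
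$\sum|\alpha_i|_0\lesssim\sqrt{nS_n^aR_n}$ and
$\sum|\beta_i|_0\lesssim\sqrt{nR_n}$. By \eqref{eq:ab} and the definition of
$\Lambda_n$,
\[
\Lambda_n^*\lesssim S_n^a\big(S_n^a+\sqrt{\Lambda_n^*}\big)\log(2+\Lambda_n^*).
\]
Bounding the logarithm by $C(\Lambda_n^*)^{1/4}$ and using $a<1/4$ gives
$\Lambda_n^*=\OO(S_n)$. The logarithm is therefore $\lesssim1$. The same
inequality now gives $\Lambda_n^*\lesssim S_n^{2a}$, and hence
$R_n\lesssim S_n^a$.
\end{IEEEproof}

The exponents in \eqref{eq:self} are smaller than one. This is why no
condition on the size of the gain is needed: feeding these errors back through
\eqref{eq:S} cannot sustain the growth of $S_n$, however large the constant in
\eqref{eq:S} is.

\section{Exact Asymptotics of the Tracking Error}\label{sec:track}

We show in Section~\ref{sub:acc} that $\be_{n+1}$ is close to $\bxi_n$ in an
accumulated sense. In Section~\ref{sub:grad} we deduce that the model learns
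the gradient of $f$. This gives the main result in Section~\ref{sub:main}.

\subsection{Accumulated Tracking Error}\label{sub:acc}

Theorem~\ref{th:self} controls $\beta_n$ in $L^2$. The normal equations make
it smaller in the weak norm, which is all that Lemma~\ref{lem:lin} requires.

\begin{proposition}\label{prop:acc}
We have $S_n\lesssim\log n$ and
\begin{equation}\label{eq:acc}
|\beta_n|_*\lesssim n^{-1/2}(\log n)^{a/2-1/4},\qquad
\sum|\be_i-\bxi_{i-1}|_\infty^2\lesssim(\log n)^{1/2+a}.
\end{equation}
\end{proposition}
\begin{IEEEproof}
By \eqref{eq:S}, \eqref{eq:weak} and Theorem~\ref{th:self},
\begin{equation}\label{eq:loop}
S_n\lesssim\log n+S_n^{2a}+\sum|\beta_i|_*^2 .
\end{equation}
The last sum is $\lesssim S_n^a\log n$, so $S_n=\OO((\log n)^{4/3})$. By
\eqref{eq:self} and \eqref{eq:dec}, the norms $\|v_n\|_n$,
$\|v_n\|_{n,\circ}$ and $\|w_n\|_\WW$ are then bounded by powers of $\log n$.

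Consider \eqref{eq:diff} with $\|h\|_\HH=1$. Its right side is $\OO(n^{1/4})$,
by \eqref{eq:mart} and the Cauchy--Schwarz inequality with
$\sum\gamma_n(s_i)^2\lesssim n^{1/4}$. On the left side, we drop
$\langle v_n,h\rangle_\HH$, replace $h(\bx^{(i)})$ by $h(\br^{(i)})$, and
replace the sum containing $\delta_iw_n$ by $n(\bar\delta_nw_n,h\circ\br)$
using \eqref{eq:mart}. Each of these steps costs at most a power of $\log n$.
By (T1) and \eqref{eq:h1}, replacing the remaining sum by
$n(v_n\circ\br,h\circ\br)$ causes an error $\lesssim n^{5/16}\|v_n\|_n$. Thus
\[
n|(\beta_n,h\circ\br)|=\OO(n^{1/3})\|h\|_\HH,\qquad h\in\HH .
\]
Taking for $h$ the functions of Lemma~\ref{lem:step} gives
\[
|\beta_n|_*=\OO\big((\log n)^{-1/4}|\beta_n|_0+n^{-7/12}\big)
\lesssim n^{-1/2}(\log n)^{-1/4}S_n^{a/2}.
\]
In particular $n|\beta_n|_*^2\lesssim1$, and \eqref{eq:loop} yields
$S_n\lesssim\log n$. This proves the first bound in \eqref{eq:acc}.

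The difference $\be_{n+1}-\bxi_n$ satisfies the hypothesis of
Lemma~\ref{lem:lin} with
\begin{equation}\label{eq:rho}
\rho_n=\alpha_n+\beta_n+(\gamma_n-\bar\epsilon_n),\qquad
\iota_n=\|\bxi_n(0)-\bxi_{n-1}(0)\|=\OO(n^{-1}\log n).
\end{equation}
The second bound follows by squaring and summing \eqref{eq:voc}, and using the
first bound, \eqref{eq:self} and \eqref{eq:weak}.
\end{IEEEproof}

From now on, $\lesssim$ hides only arbitrarily small powers of $\log n$.

\subsection{Learning the Gradient without Exploration}\label{sub:grad}

The measurement noise moves the state in every direction. The next lemma shows
that the total energy of this motion grows logarithmically.

\begin{lemma}\label{lem:quad}
Entrywise,
$\big|\sum\bxi_i\bxi_i^T-\bm\Sigma\log n\big|_0\lesssim(\log n)^{1/2}$.
\end{lemma}
\begin{IEEEproof}
Let $\bm Z_i=i^2\bxi_i\bxi_i^T$ and
$\omega_i=\sum_{j\ge i}j^{-2}=1/i+\OO(i^{-2})$. Summation by parts gives
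\[
\sum\bxi_i\bxi_i^T=\bm\Sigma\sum\omega_i
+\sum\omega_i(\bm Z_i-\bm Z_{i-1}-\bm\Sigma)-\omega_{n+1}\bm Z_n .
\]
For each $s$, the summands in \eqref{eq:xi} are independent and centered, with
covariance $\bm\Sigma$ and bounded fourth moments. The middle sum is therefore
an $L^2$-valued martingale whose $i$-th increment has second moment at most
$C/i$. It converges after its increments are divided by
$(\log(i+1))^{1/2+\eta}$, so Kronecker's lemma gives the required bound. The
last term is $\lesssim1$ by \eqref{eq:weak}.
\end{IEEEproof}

As in the scalar problem of \cite{LR}, this small amount of excitation is
enough.

\begin{theorem}\label{th:grad}
Under Assumptions~\ref{as:sys}--\ref{as:prior}, for every
$\kappa\in(0,1/4-a)$, almost surely
\[
\int_0^1\|\nabla\mu_n(\br(s))-\nabla f(\br(s))\|^2\,\mathrm ds
=o\big((\log n)^{-2\kappa}\big).
\]
\end{theorem}
\begin{IEEEproof}
Let $\bphi=\nabla w_n\circ\br$, so that $|\bphi|_\infty^2\lesssim(\log n)^a$
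by Theorem~\ref{th:self}. Taylor's formula gives
\[
|\delta_iw_n-\bphi^T\bxi_{i-1}|_\infty\le
C\|w_n\|_\WW\big(|\be_i-\bxi_{i-1}|_\infty+|\bxi_{i-1}|_\infty^2\big).
\]
By \eqref{eq:acc} and \eqref{eq:weak}, the sum of the squares of the right
sides is $\lesssim(\log n)^{1/2+2a}$. Subtracting the mean over $i$ does not
increase a sum of squares. With $\bar\bxi=\frac1n\sum\bxi_{i-1}$, we obtain
\[
\sum|\bphi^T\bxi_{i-1}|_0^2
\lesssim n|\bphi^T\bar\bxi|_0^2+W_n(w_n)+(\log n)^{1/2+2a}
\lesssim(\log n)^{1/2+2a},
\]
since $\sqrt n|\bar\bxi|_\infty\lesssim1$. Lemma~\ref{lem:quad} now gives
$\lambda_{\min}(\bm\Sigma)|\bphi|_0^2\log n\lesssim(\log n)^{1/2+2a}$, which
is the claim.
\end{IEEEproof}

The linearization of the learned closed loop along the reference thus
converges to the nominal matrix $\At$ in the mean square over a period.

\subsection{Limit Laws for the Tracking Error}\label{sub:main}

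Since the gradient error vanishes, a small tracking error eventually stays
small. This rules out recurring bursts and leads to our main result.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:sys}--\ref{as:prior} hold, and let the controller
\eqref{eq:ctrl} be trained on the data \eqref{eq:data}. Then, for every
$\kappa\in(0,1/4-a)$, almost surely
\begin{equation}\label{eq:main}
\sup_{s\in[0,1]}\Big\|\be(n+s)+\frac1n\sum_{i=1}^n\epsilon_i\,\bm G(s-s_i)\Big\|
=\OO\big(n^{-1/2}(\log n)^{-\kappa}\big).
\end{equation}
\end{theorem}
\begin{IEEEproof}
Choose $\kappa<\kappa'<1/4-a$ and put $\vartheta_n=(\log n)^{-\kappa'}$. By
Theorems~\ref{th:self} and~\ref{th:grad}, for large $n$ we have
$|\nabla w_n\circ\br|_0\le\vartheta_n$ and, for all $i$ and $s$,
\begin{equation}\label{eq:taylor}
|\delta_iw_n(s)|\le\|\nabla w_n(\br(s))\|\,\|\be_i(s)\|+\log n\,\|\be_i(s)\|^2 .
\end{equation}
With $\bar E_n=\frac1n\sum E_i\le\sqrt{S_n/n}$, this gives
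$|\bar\delta_nw_n|_*\le\vartheta_n\bar E_n+S_n(\log n)/n$. Since
$w_n\circ\br=\gamma_n+\beta_n-\bar\delta_nw_n$, it follows that
$|w_n\circ\br|_*=o(n^{-2/5})$.

We first show that $\|\be(t)\|<t^{-2/5}$ for all large $t$. Because
$S_n\lesssim\log n$, there are arbitrarily large $n_0$ with
$\|\be(n_0)\|\le n_0^{-9/20}$. Suppose that $\tau>n_0$ is the first time after
$n_0$ with $\|\be(\tau)\|=\tau^{-2/5}$. By \eqref{eq:taylor}, the input
$w_n\circ\br+\delta_{n+1}w_n$, stopped at $\tau$, has weak norm $o(n^{-2/5})$
for $n\ge n_0$. Applying \eqref{eq:voc} from time $n_0$ gives
$\|\be(\tau)\|\le o(1)\tau^{-2/5}$ as $n_0\to\infty$, uniformly in $\tau$.
This is a contradiction for large $n_0$.

Now let $U_n=\max_{i\le n+1}\sqrt iE_i$, so that $\sqrt n\bar E_n\le2U_n$.
From \eqref{eq:taylor} and the bound just proved,
\begin{equation}\label{eq:alpha}
\sqrt n\,|\alpha_n|_*\le3\vartheta_nU_n+\OO(n^{-1/4}).
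\end{equation}
Apply \eqref{eq:voc} to $\be$ with the inputs $\gamma_n+\alpha_n+\beta_n$. For
every $\eta>0$ it gives
$\sqrt{n+1}\,E_{n+1}\le o(1)U_n+\OO((\log n)^\eta)$, and hence $U_n\lesssim1$.
By \eqref{eq:alpha}, \eqref{eq:acc} and \eqref{eq:weak}, the input in
\eqref{eq:rho} satisfies $\sqrt n|\rho_n|_*\lesssim\vartheta_n$. A last
application of \eqref{eq:voc}, to $\be_{n+1}-\bxi_n$, proves \eqref{eq:main}.
\end{IEEEproof}

The leading term in \eqref{eq:main} is an average of independent, identically
distributed functions. The classical limit theorems therefore transfer to the
learning controller.

\begin{corollary}\label{cor:laws}
Under the assumptions of Theorem~\ref{th:main}, the following statements hold.
\begin{enumerate}
\item Logarithm law: almost surely,
\begin{equation}\label{eq:loglaw}
\lim_{T\to\infty}\frac1{\log T}\int_0^T\|\be(t)\|^2\,\mathrm dt
=\son^2\tr\bm\Sigma
=\son^2\sum_{l\in\mathbb Z}\|(2\pi\mathrm il\bm I-\At)^{-1}\bb\|^2 .
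\end{equation}
\item Central limit theorem: $\sqrt t\,\be(t)$ converges in distribution to
$\mathcal N(\bm0,\son^2\bm\Sigma)$.
\item Law of the iterated logarithm: almost surely,
\[
\limsup_{t\to\infty}\sqrt{\frac t{2\log\log t}}\,\|\be(t)\|
=\son\sqrt{\lambda_{\max}(\bm\Sigma)} .
\]
\item Prescribed accuracy: for each $\delta\in(0,1)$ there is
$C_\delta<\infty$, depending on the problem data, such that
$\mathbb P(\|\be(t)\|\le\bar e\ \text{for all }t\ge C_\delta\bar e^{-2})\ge1-\delta$
for all $\bar e\in(0,1]$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Part 1 follows from Lemma~\ref{lem:quad}, \eqref{eq:acc} and Parseval's
identity. The distribution of $\bxi_n(s)$ does not depend on $s$, so part 2
follows from \eqref{eq:main} and the ordinary central limit theorem.

For part 3, the Hartman--Wintner theorem at $s=0$ gives the lower bound. Given
the phases, the functions $n\bxi_n$ are partial sums of independent Gaussian
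functions, and $|n\bxi_n|_\infty$ has conditional mean at most $C\sqrt n$. By
(T1), the largest variance of $n\bm v^T\bxi_n(s)$ over $s$ and unit vectors
$\bm v$ is $n(\lambda_{\max}(\bm\Sigma)+o(1))$. Gaussian concentration and
L\'evy's inequality \cite{LT}, along geometric sequences with ratio
arbitrarily close to one, give the upper bound.

For part 4, the averages $\bxi_n$ form a reverse martingale. Doob's inequality
gives $\mathbb P(\sup_{j\ge n}|\bxi_j|_\infty>t/\sqrt n)\le C/t$. Moreover,
$\sup_j\sqrt j|\be_{j+1}-\bxi_j|_\infty$ is almost surely finite. The
variables $\sqrt n\sup_{t\ge n}\|\be(t)\|$ are therefore tight, which is the
claim.
\end{IEEEproof}

The sum in \eqref{eq:loglaw} takes the place of the number of parameters in
the classical logarithm laws. Infinitely many harmonics of $f\circ\br$ have to
be learned, but each is weighted by the squared frequency response of the
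nominal loop, and these weights are summable. The constant cannot be improved
by any feedforward compensation computed from the ideal data.

\begin{proposition}\label{prop:opt}
Under Assumptions~\ref{as:sys}--\ref{as:prior}, let $\hat\psi_n$ be any
estimate of $f\circ\br$ computed from $(s_i,y_\circ^{(i)})_{i\le n}$. Then the
periodic response of the nominal loop to its error satisfies
\[
\liminf_{n\to\infty}n\,\EE|\GG(f\circ\br-\hat\psi_n)|_0^2\ge\son^2\tr\bm\Sigma .
\]
\end{proposition}
\begin{IEEEproof}
The conditional mean $\mu_n^\circ\circ\br$ minimizes the expectation, with
value $\EE|\GG\gamma_n|_0^2$. By \eqref{eq:weak} and
Proposition~\ref{prop:acc}, $\sqrt n\,\GG\gamma_n(s)$ converges in
distribution to $\mathcal N(\bm0,\son^2\bm\Sigma)$ for every $s$. Fatou's
lemma gives the claim.
\end{IEEEproof}

In this sense, generating the data in closed loop costs nothing to first
order. The proposition is not a lower bound for controllers that raise their
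gain or extract further information from the exact state.

\begin{remark}
The rate $n^{-1/2}$ is not shared by the prediction error. The proof of
Theorem~\ref{th:main} shows that
$\sqrt n|w_n\circ\bx_{n+1}-\bar\epsilon_n|_*\to0$. Any finite set of real
Fourier coefficients of $\sqrt n\,w_n\circ\bx_{n+1}$ thus converges in
distribution to independent $\mathcal N(0,\son^2)$ variables, so
$\sqrt n|w_n\circ\bx_{n+1}|_0\to\infty$ in probability. Hence no tracking
bound proportional to the size of the prediction error, with a fixed constant,
attains the true rate.
\end{remark}

\begin{remark}\label{rem:stat}
For a stationary kernel without cutoff, the almost sure statements of
Theorems~\ref{th:grad} and~\ref{th:main} and of Corollary~\ref{cor:laws} hold
on the event that the state remains bounded. Indeed, suppose that the state
and the reference stay in a ball on which $\chi=1$. The closed loop then
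coincides with the one for the nonlinearity $\chi f$ and the cut-off kernel,
and countably many balls cover the event. We do not prove that this event has
probability one.
\end{remark}

\section{Conclusion}\label{sec:concl}

We have determined the tracking error of a GP-based controller that learns
from its own noisy data, for periodic references without self-intersections
and smooth priors of bounded support. With any fixed stabilizing gain and one
randomly timed sample per period, the error is asymptotically an average of
filtered measurement noise. This yields the parametric rate, an exact almost
sure envelope, and a logarithm law whose constant is fixed by the noise level,
the period and the nominal loop. The same noise provides enough excitation to
learn the gradient of the nonlinearity along the reference. Rougher priors and
explicit bounds on the length of the transient are not covered by our
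analysis.

\begin{thebibliography}{99}

\bibitem{RW} C.~E. Rasmussen and C.~K.~I. Williams, \emph{Gaussian Processes
for Machine Learning}. MIT Press, 2006.

\bibitem{Srinivas} N.~Srinivas, A.~Krause, S.~M. Kakade, and M.~W. Seeger,
``Information-theoretic regret bounds for Gaussian process optimization in the
bandit setting,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~5,
pp.~3250--3265, 2012.

\bibitem{LUH19} A.~Lederer, J.~Umlauft, and S.~Hirche, ``Uniform error bounds
for Gaussian process regression with application to safe control,'' in
\emph{Advances in Neural Information Processing Systems}, 2019.

\bibitem{UH} J.~Umlauft and S.~Hirche, ``Feedback linearization based on
Gaussian processes with event-triggered online learning,'' \emph{IEEE Trans.
Autom. Control}, vol.~65, no.~10, pp.~4154--4169, 2020.

\bibitem{BTS} N.~M. Boffi, S.~Tu, and J.-J.~E. Slotine, ``Nonparametric
adaptive control and prediction: Theory and randomized algorithms,''
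\emph{J. Mach. Learn. Res.}, vol.~23, 2022.

\bibitem{LUH} A.~Lederer, J.~Umlauft, and S.~Hirche, ``Episodic Gaussian
process-based learning control with vanishing tracking errors,''
arXiv:2307.04415, 2023.

\bibitem{Curi} S.~Curi, F.~Berkenkamp, and A.~Krause, ``Efficient model-based
reinforcement learning through optimistic policy search and planning,'' in
\emph{Advances in Neural Information Processing Systems}, 2020.

\bibitem{Kakade} S.~Kakade, A.~Krishnamurthy, K.~Lowrey, M.~Ohnishi, and
W.~Sun, ``Information theoretic regret bounds for online nonlinear control,''
in \emph{Advances in Neural Information Processing Systems}, 2020.

\bibitem{Flynn} H.~Flynn, J.~Watson, I.~Posner, and J.~Peters, ``Posterior
sampling reinforcement learning with Gaussian processes for continuous
control: Sublinear regret bounds for unbounded state spaces,''
arXiv:2603.08287, 2026.

\bibitem{Vakili} S.~Vakili, K.~Khezeli, and V.~Picheny, ``On information gain
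and regret bounds in Gaussian process bandits,'' in \emph{Proc. Int. Conf.
Artificial Intelligence and Statistics}, 2021.

\bibitem{AW} K.~J. {\AA}str\"om and B.~Wittenmark, ``On self tuning
regulators,'' \emph{Automatica}, vol.~9, no.~2, pp.~185--199, 1973.

\bibitem{LW} T.~L. Lai and C.~Z. Wei, ``Least squares estimates in stochastic
regression models with applications to identification and control of dynamic
systems,'' \emph{Ann. Statist.}, vol.~10, no.~1, pp.~154--166, 1982.

\bibitem{Guo} L.~Guo, ``Convergence and logarithm laws of self-tuning
regulators,'' \emph{Automatica}, vol.~31, no.~3, pp.~435--450, 1995.

\bibitem{Liu} Z.~Liu, ``Control and identification in least-squares
self-tuning regulation with unknown input gain,'' arXiv:2609.11831, 2026.

\bibitem{PO} B.~Portier and A.~Oulidi, ``Nonparametric estimation and adaptive
control of functional autoregressive models,'' \emph{SIAM J. Control Optim.},
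vol.~39, no.~2, pp.~411--432, 2000.

\bibitem{BR} P.~J. Bickel and Y.~Ritov, ``Nonparametric estimators which can
be `plugged-in','' \emph{Ann. Statist.}, vol.~31, no.~4, pp.~1033--1053, 2003.

\bibitem{LR} T.~L. Lai and H.~Robbins, ``Consistency and asymptotic efficiency
of slope estimates in stochastic approximation schemes,'' \emph{Z. Wahrsch.
Verw. Gebiete}, vol.~56, pp.~329--360, 1981.

\bibitem{ZK} F.~Zhdanov and Y.~Kalnishkan, ``An identity for kernel ridge
regression,'' \emph{Theoret. Comput. Sci.}, vol.~473, pp.~157--178, 2013.

\bibitem{KN} L.~Kuipers and H.~Niederreiter, \emph{Uniform Distribution of
Sequences}. Wiley, 1974.

\bibitem{Chung} K.~L. Chung, ``An estimate concerning the Kolmogoroff limit
distribution,'' \emph{Trans. Amer. Math. Soc.}, vol.~67, pp.~36--50, 1949.

\bibitem{AY} Y.~Abbasi-Yadkori, ``Online learning for linearly parametrized
control problems,'' Ph.D. dissertation, University of Alberta, 2013.

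\bibitem{Tropp} J.~A. Tropp, ``Freedman's inequality for matrix martingales,''
\emph{Electron. Commun. Probab.}, vol.~16, pp.~262--270, 2011.

\bibitem{LT} M.~Ledoux and M.~Talagrand, \emph{Probability in Banach Spaces}.
Springer, 1991.

\end{thebibliography}

\end{document}
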